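# The Sharp Cost of Lowering the Exponent in Weighted ℓ_p-Minimization with Support Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without support priors, a matrix that allows uniform sparse recovery by ℓ_q-minimization also allows it by ℓ_p-minimization, for $0<p<q\le1$. We determine how far this extends to $L$ fixed disjoint priors, when the sparsity is prescribed on each prior and on their complement. In the worst case over the priors and the matrix, lowering the exponent costs exactly the factor
$$1+\tfrac L2(1-\theta)\theta^{\theta/(1-\theta)},\qquad \theta=p/q,$$
in sparsity. The lower bound holds even if every weight is chosen separately after the matrix is known. For sufficiently inaccurate priors, such weights also cannot improve the known unweighted bounds on $\delta_{tk}$, $1<t\le2$. In the opposite direction, we construct matrices with $O(K\log(en/K))$ rows for which ℓ_p-minimization recovers all $K$-sparse signals, while every weighted ℓ_q-minimization fails on a 2-sparse signal.

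**Key Words:** Compressed sensing, weighted ℓ_p minimization, support prior, null space property, restricted isometry property.

**AMS Subject Classifications:** 90C26, 94A12, 94A20

## 1 Introduction

The basic task of compressed sensing is to find a sparse $x\in\mathbb R^n$ from
$$y=\Phi x+e,\qquad \Phi\in\mathbb R^{m\times n},\quad \|e\|_2\le\varepsilon. \tag{1.1}$$
Estimates of the support can be used through the program
$$\min_z\ \|z\|_{p,w}^p=\sum_{i=1}^n w_i|z_i|^p\quad\text{subject to}\quad\|\Phi z-y\|_2\le\varepsilon, \tag{1.2}$$
where $0<p\le1$ and $w\ge0$. Rescaling $w$ into $[0,1]^n$ changes nothing. Guarantees based on the restricted isometry property (RIP) are known for $p=1$ [6, 16] and for $p<1$ with one prior [7, 8, 10]. Ge, Chen, Ge and Li [9] proved such a guarantee for every $p$ and any number $L$ of disjoint priors.

One may try to improve the theorem of [9] in two ways. The first is to replace its RIP hypothesis by the mere assumption that some weighted ℓ_1 program succeeds. For $L=0$ this is possible, by a theorem of Gribonval and Nielsen [11]. The second is to fit the weights to the matrix, one coordinate at a time.

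We find the exact limit of the first improvement, and show that the second does not move this limit. The answer is an inequality of Kraft type between the two sparsity profiles. For example, passing from ℓ_1 to ℓ_{1/2} costs a factor $1+L/8$ in the worst case.

The closest earlier comparisons of exponents are [11] and the work of Herzet et al. [12], which uses zero weights and requires recovery for every position of the prior. Wang, Xu and Tang [18] showed that unweighted ℓ_1 can outperform unweighted ℓ_p for one fixed support and sign pattern. Such a failure can be repaired by putting zero weights on that support, whereas our examples defeat all weights.

Our signal classes are also known as sparsity in levels. For these classes, Bastounis and Hansen [1] showed that RIP-in-levels conditions for ℓ_1 must depend on the number of levels, and optimal level weights for ℓ_1 were studied in [17]. To our knowledge, the cost of changing the exponent has not been determined before.

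Section 2 recalls what is known without priors. Section 3 states the new results, and Section 4 proves them.

## 2 Changing the exponent without support priors

The following comparison is our starting point.

**Theorem 2.1** ([11]). *Let $0<p<q\le1$. If unweighted ℓ_q-minimization recovers every $k$-sparse $x$ from $\Phi x$, then so does unweighted ℓ_p-minimization.*

**Definition 2.1.** The constant $\delta_s$ of $\Phi$ is the least $\delta$ such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $\lceil s\rceil$-sparse $x$.

For $1<t\le2$ put $\Theta=1/(t-1)$ and $t_p=4/(2+p)$. Let $z_0$ be the positive root of
$$pz^{2/p}+2z=(2-p)\Theta. \tag{2.1}$$
Then $z_0<1$ when $t>t_p$. Define
$$\delta_*(t,p)=\begin{cases}\dfrac{t}{4-t},&1<t\le t_p,\\[2mm] \dfrac{z_0}{(2-p)\Theta-z_0},&t_p<t\le2.\end{cases}$$

**Theorem 2.2** ([7, 9, 19]). *If $0<p\le1$, $1<t\le2$ and $\delta_{tk}<\delta_*(t,p)$, then unweighted ℓ_p-minimization recovers every $k$-sparse signal.*

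For $t\ge t_p$ this is [9, Theorem 3.1] with unit weights. For $4/3\le t<t_p$, use that theorem with exponent $4/t-2$ and then Theorem 2.1. For $t<4/3$, use the ℓ_1 bound of [19] and then Theorem 2.1. We need Theorem 2.2 only for comparison.

## 3 Changing the exponent with arbitrarily many support priors

Fix disjoint priors $B_1,\dots,B_L\subseteq[n]$, and let $B_0$ be the complement of their union. We call $B_0,\dots,B_L$ the *blocks*.

A *profile* is a vector $\mathbf k=(k_0,\dots,k_L)$ of positive integers, with total $|\mathbf k|=\sum_jk_j$. A set $T$ is *$\mathbf k$-admissible* if $|T\cap B_j|\le k_j$ for all $j$. Let $\Sigma(\mathbf k)$ be the set of signals with $\mathbf k$-admissible support. The *accuracy* of $B_j$ is $k_j/|B_j|$. In the notation of [9], $B_j=\widetilde T_j$, $k_j=\alpha_j\rho_jk$, and the accuracy is $\alpha_j$.

We say that $(p,w)$ *recovers* $\Sigma(\mathbf k)$ if every $x\in\Sigma(\mathbf k)$ is the unique solution of (1.2) with $y=\Phi x$ and $\varepsilon=0$. Set
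$$\mathcal R_p(\mathbf k)=\{\Phi:\ (p,w)\text{ recovers }\Sigma(\mathbf k)\text{ for some }w\ge0\}.$$
Here $w$ may depend on $\Phi$ and need not be constant on the blocks. The *margin* of a vector $h$ is
$$M_{p,w,\mathbf k}(h)=\min_{T\ \mathbf k\text{-admissible}}\big(\|h_{T^c}\|_{p,w}^p-\|h_T\|_{p,w}^p\big).$$

For $0<p<q\le1$ and profiles with $K_j\ge k_j$ for all $j$, write
$$\theta=\frac pq,\qquad c=\max_{z\ge0}(z^\theta-z)=(1-\theta)\theta^{\frac\theta{1-\theta}},\qquad \mu_j=\frac1{ck_j+2(K_j-k_j)}.$$

**Theorem 3.1.** *Let $0<p<q\le1$, $\mathbf K\ge\mathbf k$ and $J=\{j:|B_j|>2K_j\}$. Assume that*
$$\sum_{j\in J}\frac{ck_j}{ck_j+2(K_j-k_j)}\le1. \tag{3.1}$$
*Given weights $v$, set $w_i=\mu_j^{1-\theta}v_i^\theta$ for $i\in B_j$, $j\in J$, and $w_i=0$ elsewhere. Then, for every $h\in\mathbb R^n$,*
$$M_{q,v,\mathbf K}(h)>0\quad\Longrightarrow\quad M_{p,w,\mathbf k}(h)>0. \tag{3.2}$$
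*Consequently, if $(q,v)$ recovers $\Sigma(\mathbf K)$, then $(p,w)$ recovers $\Sigma(\mathbf k)$.*

**Remark 3.1.** If $v$ is constant on the blocks, so is $w$. Noise bounds also transfer. Suppose that $\|\Phi h\|_2\ge\rho\|h\|_2$, with $\rho>0$, whenever $M_{q,v,\mathbf K}(h)\le0$. By (3.2) and Lemma 4.1 below, every solution $\hat x$ of (1.2) with $x\in\Sigma(\mathbf k)$ satisfies $\|\hat x-x\|_2\le2\varepsilon/\rho$.

Our main result is that (3.1) cannot be weakened. Its terms are unchanged when both profiles are multiplied by the same integer.

**Theorem 3.2.** *Let $0<p<q\le1$ and $\mathbf K\ge\mathbf k$, and assume that*
$$\sum_{j=0}^L\frac{ck_j}{ck_j+2(K_j-k_j)}>1. \tag{3.3}$$
*Then there are an integer $r\ge1$, blocks with $|B_j|>2rK_j$, and a matrix $\Phi$ such that unweighted ℓ_q-minimization recovers $\Sigma(r\mathbf K)$, but $\Phi\notin\mathcal R_p(r\mathbf k)$.*

**Corollary 3.1.** *Let $L\ge1$ and $0<p<q\le1$. The least $C$ such that $\mathcal R_q(\mathbf K)\subseteq\mathcal R_p(\mathbf k)$ for all choices of $L$ priors and all profiles with $\mathbf K\ge C\mathbf k$ is*
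$$C=1+\frac{cL}{2}.$$

The priors constructed for Theorem 3.2 have low accuracy. The next two results concern blocks of prescribed size. The first says exactly when Theorem 2.1 survives without loss.

**Theorem 3.3.** *Fix blocks and a profile with $2\le k_j\le|B_j|$ for all $j$.*

*(a) If at most one block has accuracy below $1/2$, then $\mathcal R_q(\mathbf k)\subseteq\mathcal R_p(\mathbf k)$ whenever $0<p<q\le1$.*

*(b) Otherwise, for every $p_0\in(0,1)$ there is a matrix $\Phi$ with*
$$\{p\in(0,1]:\Phi\in\mathcal R_p(\mathbf k)\}=(p_0,1].$$
*Unit weights succeed for all exponents in this interval.*

Thus, in the usual case $|B_0|>2k_0$, a single prior of accuracy below one half can reverse the ordering of the exponents.

**Proposition 3.1.** *Let $0<p<q\le1$. Suppose that all blocks have size $D$, that $k_j=\alpha D\le D$ for all $j$, and that $R=\lfloor\alpha L\rfloor\ge1$. There is a matrix $\Phi\notin\mathcal R_p(\mathbf k)$ for which unweighted ℓ_q-minimization recovers $\Sigma(K,\dots,K)$ whenever*
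$$\frac KD<\frac12\big(1-\alpha LR^{-q/p}\big).$$

For fixed $\alpha$, the right side tends to $1/2$ as $L\to\infty$. So ℓ_1 may recover signals that fill almost half of each block, while no weighted ℓ_p program handles the fraction $\alpha$.

Failure for all weights begins immediately above the bound of Theorem 2.2.

**Theorem 3.4.** *Let $L\ge0$, $0<p\le1$, $1<t\le2$ and $\delta>\delta_*(t,p)$.*

*(a) There are blocks, a profile $\mathbf k$ with total $k$, and a matrix with $\delta_{tk}<\delta$ and $\Phi\notin\mathcal R_p(\mathbf k)$.*

*(b) If $L\ge1$, $t\le t_p$ and $p<q\le1$, one can also require that unweighted ℓ_q-minimization recovers $\Sigma(\mathbf k)$.*

**Remark 3.2.** The sharpness examples of [3, 4, 20] concern the unweighted program. Theorem 3.4 excludes every choice of weights. Its priors again have low accuracy, so it is consistent with the larger bounds that [9] gives for accurate priors.

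In Theorems 3.2 and 3.4, the ratio $m/n$ can be made arbitrarily small. Take the direct sum of $\Phi$ with a wide Gaussian matrix whose restricted isometry constants of the relevant orders are small, and place the new columns in $B_0$.

Finally, when the exponent is raised, no bounded loss of sparsity suffices.

**Theorem 3.5.** *For $0<p<q\le1$ there is $C=C(p,q)$ with the following property. Let $K\ge1$, $n\ge2K$, $m=\lceil CK\log(en/K)\rceil$ and $|B_0|\ge2m$. There is an $m\times n$ matrix for which unweighted ℓ_p-minimization recovers every $K$-sparse signal, while for each $w\ge0$ the weighted ℓ_q-minimization fails to recover some 2-sparse signal supported in $B_0$.*

**Remark 3.3.** Failure of ℓ_1 at constant sparsity was shown for certain heavy-tailed matrices in [13], and after column normalization in [15]. Theorem 3.5 covers all column scalings at once.

The number 2 is optimal. Recovery of all 1-sparse signals forces the columns to be pairwise linearly independent. The weights $w_i=\|\Phi e_i\|_2^q$ then recover all 1-sparse signals, by the strict triangle inequality.

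## 4 Proofs of the main results

### 4.1 Symmetrization and technical lemmas

We use the inequality $|a+b|^p\le|a|^p+|b|^p$ throughout. The first lemma is the standard null space criterion; compare [11, 14].

**Lemma 4.1.** *If $x\in\Sigma(\mathbf k)$ and $\|x+h\|_{p,w}\le\|x\|_{p,w}$, then $M_{p,w,\mathbf k}(h)\le0$. Moreover, $(p,w)$ recovers $\Sigma(\mathbf k)$ if and only if $M_{p,w,\mathbf k}>0$ on $\ker\Phi\setminus\{0\}$.*

*Proof.* With $T=\operatorname{supp}x$,
$$\|x+h\|_{p,w}^p\ge\|x\|_{p,w}^p-\|h_T\|_{p,w}^p+\|h_{T^c}\|_{p,w}^p.$$
This gives the first claim and the sufficiency of the criterion. Conversely, suppose that a nonzero null vector $h$ has nonpositive margin, attained at $T$. Then $-h_{T^c}$ differs from $h_T$, has the same measurements, and has no larger objective value. □

The next lemma turns finitely many obstructions to block-constant weights into one subspace that obstructs all weights. It also controls every vector of that subspace.

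**Lemma 4.2.** *Let $f^1,\dots,f^N$ be nonzero vectors on $\{0,\dots,L\}\times[b]$, with blocks $\{j\}\times[b]$. Assume that for every block-constant weight $\omega=(\omega_0,\dots,\omega_L)\ge0$, some $f^\nu$ satisfies $M_{p,\omega,\mathbf k}(f^\nu)\le0$.*

*For every integer $G>Nb$ there are an integer $r$, blocks of size $rG$, and a subspace $X_G$ with these properties.*

*(i) No matrix with kernel $X_G$ belongs to $\mathcal R_p(r\mathbf k)$.*

*(ii) Suppose that $0<q\le1$ and $M_{q,\mathbf1,\mathbf K}(f^\nu)>0$ for all $\nu$. For all large $G$, we have $M_{q,\mathbf1,r\mathbf K}>0$ on $X_G\setminus\{0\}$.*

*(iii) Let $s$ be a positive integer and $\lambda<\lambda'<1$. Suppose that $\|f^\nu_S\|_2^2\le\lambda\|f^\nu\|_2^2$ for all $\nu$ and all $|S|\le s$. For all large $G$, some matrix with kernel $X_G$ has $\delta_{rs}\le\lambda'/(2-\lambda')$.*

*Proof.* Normalize so that $\|f^\nu\|_\infty=1$. Let $\Omega$ consist of all pairs $(\gamma,\xi)$, where $\gamma:[N]\times[b]\to[G]$ is injective and $\xi:[N]\times[b]\to\{\pm1\}$. Put $r=|\Omega|/G$ and $B_j=\{j\}\times\Omega$. For $a=(\nu,g)\in[N]\times[G]$ define
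$$h^a(j,\gamma,\xi)=\begin{cases}\xi(\nu,l)f^\nu(j,l),&\text{if }\gamma(\nu,l)=g\text{ for some }l,\\0,&\text{otherwise.}\end{cases}$$
Let $X_G$ be the span of these vectors. They have four properties.

1. On each block, $|h^{\nu,g}|$ consists of $r$ copies of the corresponding block of $|f^\nu|$, together with zeros.
2. Each coordinate lies in at most $Nb$ of their supports.
3. Two of their supports share at most $r\eta$ coordinates, where $\eta=(L+1)b^2/(G-1)$. Indeed, prescribing two values of $\gamma$ leaves at most $r/(G-1)$ elements of $\Omega$.
4. They are pairwise orthogonal, as one sees by summing over $\xi$.

(i) Given $w\ge0$, put $\omega_j=\sum_{i\in B_j}w_i$. Choose $\nu$ and a $\mathbf k$-admissible $T$ with $\|f^\nu_{T^c}\|_{p,\omega}^p\le\|f^\nu_T\|_{p,\omega}^p$. The sets
$$T_g=\{(j,\gamma,\xi):\ \gamma(\nu,l)=g\text{ for some }l\text{ with }(j,l)\in T\}$$
are $r\mathbf k$-admissible. For fixed $l$, the conditions $\gamma(\nu,l)=g$, $g\in[G]$, partition $\Omega$. Therefore
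$$\sum_{g=1}^G\Big(\|h^{\nu,g}_{T_g^c}\|_{p,w}^p-\|h^{\nu,g}_{T_g}\|_{p,w}^p\Big)=\|f^\nu_{T^c}\|_{p,\omega}^p-\|f^\nu_T\|_{p,\omega}^p\le0.$$
Some $h^{\nu,g}$ has nonpositive margin, and Lemma 4.1 applies.

For the other two parts, let $h=\sum_ax_ah^a\ne0$. Fix an integer $Q\le G$, and let $A$ index $Q$ largest values of $|x_a|$. For $a\in A$, let $E_a$ be the support of $h^a$ with the supports of all other $h^{a'}$, $a'\in A$, removed. The sets $E_a$ are disjoint, and at most $Qr\eta$ coordinates were removed from each support.

(ii) Put $z_a=|x_a|^q$ and $Z=\sum_az_a$. For each $\nu$ choose $(j,l)$ with $|f^\nu(j,l)|=1$. Reversing the sign $\xi(\nu,l)$ changes $h(j,\gamma,\xi)$ by $\pm2x_{\nu,\gamma(\nu,l)}$. So one of the two values has modulus at least $|x_{\nu,\gamma(\nu,l)}|$. Summing over these pairs gives $\|h\|_q^q\ge\frac r2\sum_gz_{\nu,g}$. Hence
$$rZ\le2N\|h\|_q^q. \tag{4.1}$$

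By property 3, for $a\in A$,
$$\|h_{E_a}\|_q^q\ge z_a\big(\|h^a\|_q^q-Qr\eta\big)-r\eta Z.$$
Summing over $A$ and using (4.1), we obtain
$$\sum_{a\in A}z_a\|h^a\|_q^q\le(1+4NQ\eta)\|h\|_q^q. \tag{4.2}$$

By the hypothesis and property 1, there is $\beta<1/2$, independent of $G$, such that $\|h^a_S\|_q^q\le\beta\|h^a\|_q^q$ for all $a$ and all $r\mathbf K$-admissible $S$. Also $z_a\le Z/Q$ for $a\notin A$. Property 2, (4.1) and (4.2) now give
$$\|h_S\|_q^q\le\beta\sum_{a\in A}z_a\|h^a\|_q^q+r|\mathbf K|\frac{NbZ}{Q}\le\Big(\beta(1+4NQ\eta)+\frac{2N^2b|\mathbf K|}{Q}\Big)\|h\|_q^q.$$
Choose $Q$ large, and then $G$ large. The last factor is then below $1/2$, which proves (ii).

(iii) Orthogonality gives $r\|x\|_2^2\le\sum_ax_a^2\|h^a\|_2^2=\|h\|_2^2$. Write
$$h=\sum_{a\in A}x_ah^a_{E_a}+\sum_{a\in A}x_ah^a_{E_a^c}+\sum_{a\notin A}x_ah^a,$$
and restrict to a set $S$ with $|S|\le rs$.

The first sum has disjointly supported terms, so by property 1 its norm on $S$ is at most $\sqrt\lambda\|h\|_2$. The second has norm at most $\sqrt{Qr\eta}\sum_{a\in A}|x_a|\le Q\sqrt\eta\|h\|_2$. The entries of the third have modulus at most $Nb\|x\|_2/\sqrt Q$. Thus
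$$\|h_S\|_2\le\big(\sqrt\lambda+Q\sqrt\eta+Nb\sqrt{s/Q}\big)\|h\|_2\le\sqrt{\lambda'}\|h\|_2$$
when first $Q$ and then $G$ are large.

Let $P$ be the orthogonal projection onto $X_G$. If $y$ is supported on $S$, then
$$\|Py\|_2^2=\langle y,(Py)_S\rangle\le\sqrt{\lambda'}\|y\|_2\|Py\|_2.$$
So $\|Py\|_2^2\le\lambda'\|y\|_2^2$. As in [3, 4], take a scaled projection, $\Phi=\sqrt{2/(2-\lambda')}\,(I-P)$. It has kernel $X_G$ and $\delta_{rs}\le\lambda'/(2-\lambda')$. □

For Theorem 3.5 we use the existence of lossless expanders [5, Section 13.2]. There is an absolute constant $C_0$ such that, whenever $n\ge2K$, $d\ge C_0\log(en/K)$ and $m\ge C_0Kd$, some $W\in\{0,1\}^{m\times n}$ has the following properties. Each column contains $d$ ones, and any $l\le2K$ columns have ones in at least $15dl/16$ different rows.

The next lemma is the collision argument of Berinde et al. [2], applied to $p$-th powers.

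**Lemma 4.3.** *For such $W$, $0<p\le1$, $h\in\mathbb R^n$ and $|S|\le K$,*
$$\|Wh\|_p^p\ge d\big(\|h_S\|_p^p-\tfrac14\|h\|_p^p\big).$$

*Proof.* Order the columns so that $z_i=|h_i|^p$ is nonincreasing. It suffices to treat $S=[K]$. Call a nonzero entry of $W$ *repeated* if its row has a one in an earlier column belonging to $S$. Let $n_i$ count the repeated entries in column $i$.

Expansion gives $\sum_{i\le l}n_i\le dl/16$ for $l\le K$. For $l>K$, split $\{K+1,\dots,l\}$ into at most $l/K$ sets of size at most $K$. Applying expansion to the union of each with $S$ gives $\sum_{i\le l}n_i\le dl/8$. Summation by parts yields $\sum_in_iz_i\le\frac d8\sum_iz_i$.

In each row meeting $S$, keep the first term and subtract the repeated ones. This gives
$$\|Wh\|_p^p\ge\sum_{i\in S}(d-n_i)z_i-\sum_in_iz_i\ge d\sum_{i\in S}z_i-\frac d4\sum_iz_i.\qquad\square$$

### 4.2 Proof of Theorem 3.1

*Proof.* Suppose that $M_{q,v,\mathbf K}(h)>0$. For $j\in J$ and $i\in B_j$, put $\mu(i)=\mu_j$ and $z_i=v_i|h_i|^q/\mu_j$. Then
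$$v_i|h_i|^q=\mu(i)z_i,\qquad w_i|h_i|^p=\mu(i)z_i^\theta.$$
Let $T_j\subseteq S_j\subseteq B_j$ index $k_j$ and $K_j$ largest values of $z_i$, respectively. Let $T$ and $S$ be their unions over $J$, and let $U=\bigcup_{j\in J}B_j\setminus S$.

A block outside $J$ has at most $2K_j$ elements, so its contribution to $M_{q,v,\mathbf K}(h)$ is nonpositive. Hence
$$\sum_{U}\mu(i)z_i-\sum_{S}\mu(i)z_i>0. \tag{4.3}$$
In particular, we may scale $h$ so that $\max_Uz_i=1$. Let this maximum be attained in block $j_*$. Then $z_i\ge1$ on $S_{j_*}$.

The margin $M_{p,w,\mathbf k}(h)$ is attained at $T$. Subtracting the left side of (4.3) from it gives
$$M_{p,w,\mathbf k}(h)>\sum_U\mu(i)(z_i^\theta-z_i)+\sum_{S\setminus T}\mu(i)(z_i^\theta+z_i)-\sum_T\mu(i)(z_i^\theta-z_i).$$
The first sum is nonnegative. The second is at least $2\mu_{j_*}(K_{j_*}-k_{j_*})=1-c\mu_{j_*}k_{j_*}$. In the third, $z_i^\theta-z_i\le0$ on $T_{j_*}$, and $z_i^\theta-z_i\le c$ elsewhere. Therefore
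$$M_{p,w,\mathbf k}(h)>1-c\sum_{j\in J}\mu_jk_j\ge0.$$
This proves (3.2), and Lemma 4.1 gives the recovery statement. □

### 4.3 Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Put $u=\theta^{1/(1-\theta)}$, so that $u^\theta-u=c$. Put $\sigma=\sum_{j=0}^L\mu_jk_j$, so that (3.3) reads $c\sigma>1$. We seek integers $D_j$ with
$$2K_j+u\Big(\frac\sigma{\mu_j}-k_j\Big)<D_j<2k_j+u^\theta\Big(\frac\sigma{\mu_j}-k_j\Big). \tag{4.4}$$
This interval has length $(c\sigma-1)/\mu_j$. Multiplying both profiles by an integer leaves $\sigma$ unchanged and multiplies the length by that integer. We may therefore assume that all $D_j$ exist, and absorb this multiplier into $r$.

For $j=0,\dots,L$, define $f^j$ as follows. In block $j$ it has $D_j$ entries equal to $\mu_j^{1/q}$. In each block $i\ne j$ it has $k_i$ entries equal to $(u\mu_i)^{1/q}$. All other entries vanish. The left inequality in (4.4) gives
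$$M_{q,\mathbf1,\mathbf K}(f^j)=\mu_j(D_j-2K_j)-u\sum_{i\ne j}\mu_ik_i>0.$$

Given block-constant weights $\omega$, put $y_i=\omega_i\mu_i^{\theta-1}$ and choose $j$ minimizing $y_j$. The right inequality in (4.4) gives
$$M_{p,\omega,\mathbf k}(f^j)=y_j\mu_j(D_j-2k_j)-u^\theta\sum_{i\ne j}y_i\mu_ik_i\le u^\theta\sum_{i\ne j}(y_j-y_i)\mu_ik_i\le0.$$

Apply Lemma 4.2(i) and (ii) with $G>2\max_jK_j$ large enough. By Lemma 4.1, any matrix with kernel $X_G$ has the required properties. □

*Proof of Corollary 3.1.* If $\mathbf K\ge(1+cL/2)\mathbf k$, each term of (3.1) is at most $1/(L+1)$, and Theorem 3.1 applies.

If $C<1+cL/2$, choose a rational $C'$ with $\max(C,1)\le C'<1+cL/2$, and profiles with $\mathbf K=C'\mathbf k$. They satisfy (3.3), so Theorem 3.2 provides a counterexample. □

### 4.4 Proofs of Theorem 3.3 and Proposition 3.1

Both constructions use the elementary bound
$$M_{q,\mathbf1,\mathbf K}(g+g')\ge M_{q,\mathbf1,\mathbf K}(g)-\|g'\|_q^q. \tag{4.5}$$

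*Proof of Theorem 3.3.* For $\mathbf K=\mathbf k$, the sum in (3.1) is the number of blocks of accuracy below $1/2$. This proves (a).

For (b), relabel two such blocks as $B_0$ and $B_1$. For $j=0,1$ choose $V_j\subset U_j\subseteq B_j$ with $|V_j|=2$ and $|U_j|=2k_j+1$. Put $\zeta=2^{-1/p_0}$, and let $\ker\Phi$ be spanned by
$$f^0=\mathbf1_{U_0}+\zeta\mathbf1_{V_1},\qquad f^1=\mathbf1_{U_1}+\zeta\mathbf1_{V_0}.$$
For $q>p_0$ and $(x_0,x_1)\ne0$, inequality (4.5) gives
$$M_{q,\mathbf1,\mathbf k}(x_0f^0+x_1f^1)\ge(1-2\zeta^q)(|x_0|^q+|x_1|^q)>0.$$

Now let $p\le p_0$ and $w\ge0$. Put $a_j=\min_{i\in U_j}w_i$. By symmetry we may assume $a_0\le a_1$. Let $T$ consist of $V_1$ and $k_0$ elements of $U_0$ of largest weight. This set is admissible, and it shows that
$$M_{p,w,\mathbf k}(f^0)\le a_0-2\zeta^pa_1\le0.$$
Lemma 4.1 completes the proof. □

*Proof of Proposition 3.1.* In each block $B_i$, choose $L$ sets $V_{ji}$, $j\ne i$, of size $\alpha D$, placed consecutively in a cyclic ordering of $B_i$. Every point of $B_i$ lies in at least $R$ of them. The sets $T_j=\bigcup_{i\ne j}V_{ji}$ are $\mathbf k$-admissible. Let $\ker\Phi$ be spanned by
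$$f^j=\mathbf1_{B_j}+R^{-1/p}\mathbf1_{T_j},\qquad j=0,\dots,L.$$
For every $w\ge0$,
$$\sum_jM_{p,w,\mathbf k}(f^j)\le\sum_iw_i-\frac1R\sum_j\sum_{i\in T_j}w_i\le0,$$
so $\Phi\notin\mathcal R_p(\mathbf k)$. For $\mathbf K=(K,\dots,K)$, inequality (4.5) gives
$$M_{q,\mathbf1,\mathbf K}\Big(\sum_jx_jf^j\Big)\ge\big(D-2K-\alpha DLR^{-q/p}\big)\sum_j|x_j|^q.$$
Under the stated condition, this is positive for $x\ne0$. □

### 4.5 Proof of Theorem 3.4

*Proof.* Take $k_j=\kappa$ for all $j$, where $\kappa$ is large. Put $k=(L+1)\kappa$ and $s=\lceil tk\rceil$.

It suffices to find vectors satisfying the hypothesis of Lemma 4.2, with a constant $\lambda$ in part (iii) such that $\lambda/(2-\lambda)\to\delta_*(t,p)$ as $\kappa\to\infty$. Indeed, the resulting profile has total $rk$, and $\delta_{trk}\le\delta_{rs}$. So large $\kappa$ and $\lambda'$ close to $\lambda$ give $\delta_{trk}<\delta$.

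(a) We use a two-level vector of the kind found in [3, 4]. Fix $x\ge1$. In every block, let $f$ have $\kappa$ entries equal to $x$ and $\lfloor\kappa x^p\rfloor$ entries equal to 1. Then
$$M_{p,\omega,\mathbf k}(f)=(\lfloor\kappa x^p\rfloor-\kappa x^p)\sum_j\omega_j\le0.$$
The fraction of $\|f\|_2^2$ carried by its $s$ largest entries tends to
$$\lambda_\infty=\frac{x^2+t-1}{x^2+x^p}.$$
For $t\le t_p$ take $x=1$, which gives $\lambda_\infty=t/2$. For $t>t_p$ take $x=z_0^{-1/p}$. By (2.1),
$$\lambda_\infty=\frac{z_0(\Theta+z_0^{2/p})}{\Theta(z_0+z_0^{2/p})}=\frac{2z_0}{(2-p)\Theta}.$$
In both cases $\lambda_\infty<1$ and $\lambda_\infty/(2-\lambda_\infty)=\delta_*(t,p)$.

(b) Put $\zeta=(1-1/\kappa)^{1/p}$. Let $f^0$ have $3\kappa-1$ ones in block 0, $\kappa$ entries equal to $\zeta$ in block 1, and $2\kappa$ ones in every other block. Obtain $f^1$ by exchanging blocks 0 and 1. Then
$$M_{p,\omega,\mathbf k}(f^0)=(\kappa-1)(\omega_0-\omega_1)=-M_{p,\omega,\mathbf k}(f^1),$$
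so one of these margins is nonpositive. On the other hand,
$$M_{q,\mathbf1,\mathbf k}(f^0)=M_{q,\mathbf1,\mathbf k}(f^1)=\kappa-1-\kappa\zeta^q>0.$$
Each vector has $2k-1$ nonzero entries, all in $[\zeta,1]$. We may therefore take $\lambda=s/((2k-1)\zeta^2)$, which tends to $t/2$. All three parts of Lemma 4.2 apply, with $\mathbf K=\mathbf k$. □

### 4.6 Proof of Theorem 3.5

*Proof.* Let $d$ be the least integer such that $d\ge C_0\log(en/K)$ and $8^{q/p}d^{1-q/p}\le1/3$. For $C(p,q)$ large enough we have $m\ge C_0Kd$, so a matrix $W$ as in Lemma 4.3 exists.

Number the coordinates so that $[2m]\subseteq B_0$. Let $E\in\{0,1\}^{m\times n}$ have a single one in each column, with first $2m$ columns $[I\ \ I]$. Define
$$\Phi=E+\zeta W,\qquad \zeta=(8/d)^{1/p}.$$
For every $h$,
$$\|Eh\|_p^p\le\|h\|_p^p,\qquad \|\zeta Wh\|_q^q\le d\zeta^q\|h\|_q^q\le\tfrac13\|h\|_q^q. \tag{4.6}$$

Let $h\in\ker\Phi$ and $|S|\le K$. Lemma 4.3 gives
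$$8\big(\|h_S\|_p^p-\tfrac14\|h\|_p^p\big)\le\|\zeta Wh\|_p^p=\|Eh\|_p^p\le\|h\|_p^p.$$
Hence $\|h_S\|_p^p\le\frac38\|h\|_p^p$. By Lemma 4.1 with a single block, unweighted ℓ_p-minimization recovers every $K$-sparse signal.

Now fix $w\ge0$, and choose $i\in[m]$ with $w_i=\max_{l\le m}w_l$. By (4.6), $\|\Phi g\|_q^q\ge\frac23\|g\|_q^q$ for $g$ supported on $[m]$. The first $m$ columns of $\Phi$ are therefore a basis, and there is such a $g$ with
$$\Phi g=\Phi(e_i-e_{m+i})=\zeta W(e_i-e_{m+i}).$$
By (4.6) again, $\|g\|_q^q\le1$. Thus $h=e_{m+i}-e_i+g$ is a nonzero null vector. For $T=\{i,m+i\}$,
$$\|h_{T^c}\|_{q,w}^q\le w_i(1-|g_i|^q)\le w_i|1-g_i|^q\le\|h_T\|_{q,w}^q.$$
The vector $-h_{T^c}$ has the same measurements as the 2-sparse signal $h_T$ and no larger objective value. So $h_T$ is not the unique minimizer. □
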